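# Smooth Divergences on Closed Manifolds Are Weighted Jensen Differences: Representation, Biduality, and Dimension

Claude

*Autonomous unpublished manuscript*

A convex function $\Phi$ on $\mathbf R^N$ and a number $\alpha$ determine Zhang's divergence $\mathcal D^{(\alpha)}_\Phi$, the normalized gap in Jensen's inequality with weights $(1\mp\alpha)/2$. We determine which smooth, nondegenerate divergences $D$ on a closed $n$-manifold can be written exactly as
$$D(x,y)=\mathcal D^{(\alpha)}_\Phi(\rho(x),\rho(y)),$$
with $\Phi$ smooth and strongly convex and $\rho$ a finite-dimensional embedding. For $0<|\alpha|<1$, the only condition is that $|D(x,y)-D(y,x)|<|\alpha|\,(D(x,y)+D(y,x))$ for $x\ne y$. For $\alpha=0$ the condition is symmetry, for $\alpha=\pm1$ it is finite rank, and for $|\alpha|>1$ there is no condition. When $|\alpha|<1$, a single embedding of dimension $n^3/6+O(n^2)$ serves all representable divergences, and the leading term is optimal for such an embedding. When $|\alpha|>1$, the dimension needed is finite but unbounded. Finally, for $\alpha\neq\pm1$, every pair of representable divergences with dual statistical structures comes from one convex function and its conjugate if and only if $|\alpha|>1/\sqrt3$.

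## 1 Introduction

Estimation, clustering, and learning algorithms use the values of a divergence at pairs of points that may be far apart. Many of the tractable divergences are built from a convex function. Put
$$a=\frac{1-\alpha}2,\qquad b=\frac{1+\alpha}2 .$$
Zhang (2004) studied, for all real $\alpha$, the family
$$\mathcal D^{(\alpha)}_\Phi(p,q)=\frac{a\,\Phi(p)+b\,\Phi(q)-\Phi(ap+bq)}{ab}. \tag{1.1}$$
For $|\alpha|<1$ these are the Jensen differences of Burbea and Rao (1982), with weights and a normalization. The limits at $\alpha=-1$ and $\alpha=1$ are $B_\Phi(p,q)$ and $B_\Phi(q,p)$, where
$$B_\Phi(p,q)=\Phi(q)-\Phi(p)-\nabla\Phi(p)\cdot(q-p)$$
is the Bregman divergence.

Zhang combined equation 1.1 with a change of representation $\rho$, and he distinguished two dualities. Referential duality exchanges the two arguments. Representational duality exchanges $(\Phi,\rho)$ with $(\Phi^*,\tau)$, where $\Phi^*$ is the convex conjugate and $\tau=\nabla\Phi\circ\rho$. This article determines the range of that construction on closed manifolds, when $\Phi$ is any smooth, strongly convex function of finitely many variables and $\rho$ is any smooth map.

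Throughout, $M$ is a compact manifold without boundary, of dimension $n\ge1$, and smooth means $C^\infty$. A *divergence* is a smooth function $D\ge0$ on $M\times M$ that vanishes exactly on the diagonal and whose metric $g=-\partial_x\partial_yD|_{x=y}$ is positive definite. We write $D^*(x,y)=D(y,x)$.

A *potential* is a smooth function on $\mathbf R^N$ whose Hessian lies between two positive multiples of the identity. The conjugate of a potential is a potential. An *$\alpha$-representation* of $D$ consists of a potential $\Phi$ and a smooth map $\rho:M\to\mathbf R^N$ such that
$$D(x,y)=\mathcal D^{(\alpha)}_{\Phi,\rho}(x,y)\equiv\mathcal D^{(\alpha)}_\Phi(\rho(x),\rho(y))\qquad\text{for all }x,y\in M. \tag{1.2}$$
The map $\rho$ is then an embedding. We call $\mathcal D^{(\alpha)}_{\Phi^*,\tau}$ the *conjugate divergence* of the representation.

### 1.1 Earlier Realization Results and Their Relation to This Problem

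The terms of order two and three of a divergence along the diagonal define a statistical structure, that is, a metric with a pair of dual connections (Eguchi, 1983). Matumoto (1993) proved that every statistical structure arises from a divergence. Lê (2005) proved that every compact statistical manifold embeds in a finite probability simplex, and Marugame (2021) showed that local embeddings in dually flat spaces are equivalent to suitable pairs of maps into dual vector spaces. These theorems prescribe a divergence only to third order at the diagonal.

Exact formulas of type 1.2 are known for many particular families (Zhang, 2004, 2013; Nielsen & Boltz, 2011; Nishiyama, 2018). For quadratic $\Phi$, the problem is that of Euclidean embedding, which is governed by the restrictive condition of negative type (Schoenberg, 1938). If convexity is dropped, the case $\alpha=0$ is related to the theory of smooth invariants (Schwarz, 1975) and to sum decompositions of symmetric functions (Zaheer et al., 2017). We know of no earlier characterization of the divergences that satisfy equation 1.2 for $\alpha\neq\pm1$.

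Zhang asked for an expression general enough to contain the known families of divergences. He also asked whether biduality holds beyond the dually flat case, and he established it for the induced geometry. We address both questions for the divergence itself.

The answer to the first depends on one number, the *asymmetry*
$$\mathfrak a(D)=\sup_{x\ne y}\frac{|D(x,y)-D(y,x)|}{D(x,y)+D(y,x)}.$$
The quotient tends to zero at the diagonal, so the supremum is attained and $\mathfrak a(D)<1$. Call $D$ *admissible* for $\alpha$ if $\mathfrak a(D)<|\alpha|$ or $\mathfrak a(D)=0$. Theorem 1 states that, for $\alpha\ne\pm1$, admissibility is necessary and sufficient for equation 1.2. Thus every divergence on $M$ belongs to Zhang's family.

Theorem 2 concerns biduality. For $|\alpha|>1/\sqrt3$ and $\alpha\ne\pm1$, an admissible divergence and its admissible conjugate can be prescribed independently, subject only to the duality of their statistical structures. The threshold is sharp.

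Theorem 3 concerns dimension. The worst-case dimension of a representation has order $n^2$ for $\alpha=0$ and order $n^3$ for $0<|\alpha|<1$. It is unbounded for $|\alpha|>1$.

The proofs use the fact that, for a suitable $\rho$, the mixture $a\rho(x)+b\rho(y)$ determines the two points. Equation 1.2 then prescribes $\Phi$ on the set of mixtures. This set is singular along $\rho(M)$, and the main task is to extend the prescribed values across the singularity both smoothly and convexly.

## 2 Mixtures of an Embedded Manifold

This section treats the smooth extension problem (proposition 2) and gives a criterion for convex extension (proposition 4). We assume $\alpha\ne\pm1$ unless stated otherwise.

### 2.1 Notation and Elementary Facts

By Whitney's theorem, we may fix an embedding $f$ of $M$ in the unit sphere of $\mathbf R^{2n+1}$. Put
$$w=w(x,y)=f(y)-f(x).$$
Let $I^k$ be the ideal of smooth functions on $M\times M$ that are $O(|w|^k)$. By Taylor's formula and a partition of unity, it is generated by the monomials of degree $k$ in $w$. Two divergences induce the same statistical structure exactly when their difference lies in $I^4$. Hence $D$ and $\tilde D$ induce *dual structures* exactly when $\tilde D-D^*\in I^4$.

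Taylor expansion gives (Zhang, 2004, remark 2.4.2)
$$\mathcal D^{(\alpha)}_\Phi(p,q)=aB_\Phi(p,q)+bB_\Phi(q,p)+O(|p-q|^4). \tag{2.1}$$
Since $B_{\Phi^*}(\nabla\Phi(p),\nabla\Phi(q))=B_\Phi(q,p)$, it follows that
$$\mathcal D^{(\alpha)}_{\Phi^*,\tau}-\big(\mathcal D^{(\alpha)}_{\Phi,\rho}\big)^*\in I^4. \tag{2.2}$$

Taking direct sums of pairs $(\Phi,\rho)$ adds their divergences and adds their conjugate divergences. Multiplying $\Phi$ by a positive constant multiplies both by that constant. We also use the symbols $\mathcal D^{(\alpha)}_\Psi$ and $B_\Psi$ for nonconvex $\Psi$.

We often use the following *penalty principle*. If $F$ and $G\ge0$ are continuous on a compact set, and $F>0$ wherever $G=0$, then $F+CG>0$ for all large $C$. It applies to families of quadratic forms by restriction to unit spheres.

Quadratic polynomials in $f$ can have arbitrary 1-jets at two distinct points $x,y$. Indeed, the product of $1-f\cdot f(y)=\frac12|f-f(y)|^2$ with an affine function of $f$ has zero 1-jet at $y$ and any desired 1-jet at $x$.

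### 2.2 Rich Representations

Call $\rho:M\to\mathbf R^N$ *rich* if its components include those of $f$ and $ff^T$ and, when $\alpha\ne0$, its partial derivatives of orders one, two, and three are linearly independent at each point. Some $n$ components of $f$ are local coordinates near any point, so the derivatives of orders one and two are independent for $\alpha=0$ as well. Define
$$z(x,y)=a\rho(x)+b\rho(y),\qquad S=z(M\times M),\qquad S^\circ=S\setminus\rho(M),$$
and put
$$N_0=(2n+1)(n+2),\qquad N_1=\binom{n+2}3+n+N_0 .$$

**Proposition 1.** *There is a map into $\mathbf R^{N_0}$ that is rich for $\alpha=0$, and a map into $\mathbf R^{N_1}$ that is rich for every $\alpha$. For any rich $\rho$, the map $z$ is injective if $\alpha\ne0$, and it identifies only $(x,y)$ with $(y,x)$ if $\alpha=0$. The set $S^\circ$ is a submanifold, and off the diagonal $z$ is a local diffeomorphism onto it.*

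*Proof.* For $\alpha=0$ take $(f,ff^T)$.

For general $\alpha$, lift 2-jets linearly to quadratic polynomials in $f$, smoothly in the base point. The 3-jets of these lifts form a subbundle of the 3-jet bundle, of corank $r=\binom{n+2}3$. Cubic polynomials in $f$ span the quotient at every point. The $r\times(r+n)$ matrices of rank less than $r$ have codimension $n+1$. By transversality, $r+n$ generic cubic polynomials therefore span the quotient everywhere. Append them to $(f,ff^T)$.

Let $m$ and $X$ be the coordinates of $\mathbf R^N$ corresponding to $f$ and $ff^T$, and put $\Sigma=X-mm^T$. At $z(x,y)$ we have
$$\Sigma=ab\,ww^T,\qquad 2m\cdot w=\alpha|w|^2,\qquad 1-|m|^2=ab|w|^2. \tag{2.3}$$
The first identity determines $w$ up to sign, smoothly where $w\ne0$. The second fixes the sign if $\alpha\ne0$. We then recover $f(x)=m-bw$ and $f(y)=m+aw$. Off the diagonal, $z$ is thus a proper immersion into $\mathbf R^N\setminus\rho(M)$ with the stated fibers. ◇

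**Proposition 2.** *Let $\rho$ be rich and let $E\in I^2$, with $E$ symmetric if $\alpha=0$. Then $E=\mu\circ z$ for a smooth function $\mu$ on $\mathbf R^N$, which necessarily vanishes on $\rho(M)$.*

*Proof.* By proposition 1, compactness, and a partition of unity in $\mathbf R^N$, it suffices to treat germs at a point of the diagonal.

Let $\mathcal E$ be the ring of smooth germs at that point. Let $\mathcal A\subset\mathcal E$ be the ring of pullbacks by $z$, and let $\mathfrak m$ be the maximal ideal of $\mathcal A$. We use the Malgrange preparation theorem in this form: if $P$ is a finitely generated $\mathcal E$-module, then any finite set spanning $P/\mathfrak mP$ over $\mathbf R$ generates $P$ over $\mathcal A$ (Golubitsky & Guillemin, 1973, chap. IV, sec. 3).

Use $n$ components of $\rho$ as coordinates centered at the point, so that $\rho(x)=(x,k(x))$. Put $u=ax+by$ and $v=y-x$. The ring $\mathcal A$ contains all functions of $u$ and the components of
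$$ak(u-bv)+bk(u+av)-k(u)=\frac{ab}2k''(u)[v,v]-\frac{ab\,\alpha}6k'''(u)[v,v,v]+O(|v|^4).$$
By richness, linear combinations of these components, with coefficients smooth in $u$, give elements
$$Q_\beta=v^\beta+O(|v|^4)\in\mathcal A$$
for $|\beta|=2$, and also for $|\beta|=3$ if $\alpha\ne0$. Those with $|\beta|=2$ generate $I^2$ over $\mathcal E$, by Nakayama's lemma. Hence $\mathfrak m\mathcal E\supset(u)+I^2$.

If $\alpha\ne0$, the $Q_\beta$ span $I^2/((u)I^2+I^4)$, so they span $I^2/\mathfrak mI^2$. Therefore $I^2=\sum\mathcal AQ_\beta\subset\mathcal A$.

If $\alpha=0$, the same theorem gives $\mathcal E=\mathcal A+\sum_i\mathcal Av_i$. The elements of $\mathcal A$ are even in $v$. Taking even parts shows that every symmetric germ lies in $\mathcal A$. ◇

### 2.3 Convex Extension

The next statement is a form of the extension and smoothing method of Ghomi (2001, 2002). We include its short proof.

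**Proposition 3.** *Let $\Psi$ be smooth near a compact set $Z\subset\mathbf R^N$. Suppose that $\nabla^2\Psi>0$ on $Z$ and that $B_\Psi(p,q)>0$ for distinct $p,q\in Z$. Then some potential agrees with $\Psi$ near $Z$.*

*Proof.* There are $\delta>0$ and a compact neighborhood $K$ of $Z$ such that $B_\Psi(p,q)\ge\delta|p-q|^2$ on $K\times K$. This follows from the Hessian condition for close pairs and from compactness for the others.

Put $\Psi_1=\Psi-\frac\delta2|\cdot|^2$. The supremum of the tangent affine functions of $\Psi_1$ at points of $K$ is convex and Lipschitz, and it equals $\Psi_1$ on $K$. Its mollification $G_\epsilon$ is convex, has bounded Hessian, and tends to $\Psi_1$ in $C^2$ on compact subsets of $\operatorname{int}K$. Take a cutoff $\chi$ supported in $\operatorname{int}K$ and equal to one near $Z$. For small $\epsilon$,
$$G_\epsilon+\chi(\Psi_1-G_\epsilon)+\tfrac\delta2|\cdot|^2$$
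is the required potential. ◇

Now let $\rho$ be rich. Let $\Gamma$ be a compact set with $\Gamma\cap S=\rho(M)$, put $Z=S\cup\Gamma$, and let $\Psi$ be smooth on $\mathbf R^N$.

We call $\Psi$ *convex along $\Gamma$* if $\nabla^2\Psi(p)>0$ and $B_\Psi(p,q)>0$ for all $p\in\Gamma$ and $q\in Z\setminus\{p\}$. We call $p\in S^\circ$ *supported* if, for some affine $\ell$, the function $\Psi-\ell$ has its unique minimum on $Z$ at $p$, and this minimum is nondegenerate along $S^\circ$. Being supported depends only on $\Psi|_Z$.

**Proposition 4.** *If $\Psi$ is convex along $\Gamma$, then all points of $S^\circ$ near $\rho(M)$ are supported. If, in addition, every point of $S^\circ$ is supported, then some potential agrees with $\Psi$ on $S$ and near $\Gamma$.*

*Proof.* By compactness, the two conditions defining convexity along $\Gamma$ remain true for $p$ near $\Gamma$. For such $p\in S^\circ$, the tangent affine function serves as $\ell$.

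For $p\in S^\circ$, consider the vectors $\nabla\ell-\nabla\Psi(p)$, where $\ell$ supports $p$. They form a convex subset of the normal space of $S^\circ$. The union of these sets is open in the normal bundle, because a unique nondegenerate minimum on a compact set is stable under small perturbations.

If all these sets are nonempty, a partition of unity gives a smooth section $\zeta$ of them that vanishes near $\rho(M)$. Using a tubular neighborhood, add to $\Psi$ a function that vanishes on $S$ and near $\Gamma$, and has gradient $\zeta$ on $S^\circ$.

The new function has positive Bregman divergence between distinct points of $Z$. Its Hessian is positive on $TS^\circ$ and is positive definite near $\Gamma$. Add $C\chi\operatorname{dist}(\cdot,S)^2$, where $\chi\ge0$ is a cutoff concentrated near the compact part of $S^\circ$ on which the Hessian is not yet positive definite. This preserves values and gradients on $Z$. For large $C$ the Hessian is positive definite on $Z$, and proposition 3 applies. ◇

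The asymmetry bound enters the construction through the following statement.

**Proposition 5.** *Let $|\alpha|<1$, and suppose that $\mathcal D^{(\alpha)}_{\Psi,\rho}$ is an admissible divergence $D$. Suppose that at each point of $\Gamma\setminus\rho(M)$, the pair $(m,X)$ is the mean of $(f,ff^T)$ under a probability measure of full support. Then every point of $S^\circ$ is supported.*

*Proof.* Fix $x\ne y$. Choose an affine function $\ell_0$ of $(m,X)$ such that
$$\ell_0(\rho(t))=(1-f(t)\cdot f(x))\,(1-f(t)\cdot f(y)).$$
It is nonnegative on $Z$ and vanishes there only at $\rho(x)$, $\rho(y)$, $z(x,y)$, and $z(y,x)$. Its minimum at $z(x,y)$ is nondegenerate along $S^\circ$.

For an affine $\ell$, put $u=(\Psi-\ell)\circ\rho$. Then
$$(\Psi-\ell)(z(s,t))=au(s)+bu(t)-abD(s,t).$$
We may prescribe the 1-jets of $u$ at $x$ and $y$. Choose $du(x)=b\,\partial_xD(x,y)$ and $du(y)=a\,\partial_yD(x,y)$. Choose positive values $u(x),u(y)$ with
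$$au(x)+bu(y)=abD(x,y).$$
Under this constraint, the supremum of $bu(x)+au(y)$ is $\max(a^2,b^2)D(x,y)$. If $\alpha\ne0$, admissibility says that this exceeds $abD(y,x)$. We can therefore also make $\Psi-\ell$ positive at $z(y,x)$. If $\alpha=0$, that point is $z(x,y)$ itself.

Thus $\Psi-\ell$ has zero 1-jet along $S^\circ$ at $z(x,y)$ and is positive at the other zeros of $\ell_0$ in $Z$. For large $C$, the function $\Psi-\ell+C\ell_0$ has a nondegenerate local minimum at $z(x,y)$. Increasing $C$ makes it the unique minimum on $Z$, by the penalty principle. ◇

## 3 Representation of an Arbitrary Divergence

We first construct representations for $|\alpha|<1$. We then show how to change a represented divergence while keeping its conjugate fixed. That operation settles the case $|\alpha|>1$ and is used again in section 4.

### 3.1 Convex Mixtures ($|\alpha|<1$)

**Proposition 6.** *Let $|\alpha|<1$, let $\rho$ be rich, and let $D$ be admissible. Then $D=\mathcal D^{(\alpha)}_{\Phi,\rho}$ for some potential $\Phi$.*

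*Proof.* By proposition 2, choose $\Psi_0$ with $\Psi_0\circ z=-abD$. Then $\mathcal D^{(\alpha)}_{\Psi_0,\rho}=D$. Comparing second-order terms shows that $\nabla^2\Psi_0$ equals $g$ on tangent vectors to $\rho(M)$. We correct $\Psi_0$ by two functions that vanish on $S$.

Let $O_t$ be the span of the first and second derivatives of $\rho$ at $t$. These spaces form a vector bundle over $M$.

*First correction.* Put $\kappa=(1-3ab)/(ab)>0$ and
$$\Theta=\kappa\operatorname{tr}\Sigma^2-(1-|m|^2)^2-4m^T\Sigma m .$$
Equation 2.3 and the identity $\alpha^2=1-4ab$ show that $\Theta=0$ on $S$.

Write $e=f(t)$. At $\rho(t)$ we have $d\Theta=-4e^T(d\Sigma)e$, and $d\Sigma$ sends $\rho(x)-\rho(t)$ to $(f(x)-e)(f(x)-e)^T$. Since $2(1-e\cdot f(x))=|f(x)-e|^2$, we obtain
$$B_\Theta(\rho(t),z(x,y))=a|f(x)-f(t)|^4+b|f(y)-f(t)|^4. \tag{3.1}$$

Next take $\xi=\sum c_{ij}\partial_i\partial_j\rho+\sum c_i\partial_i\rho\in O_t$, with $(c_{ij})$ symmetric. Along the line $\rho(t)+s\xi$,
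$$m=e+s\dot m,\qquad\Sigma=sY-s^2\dot m\dot m^T,\qquad Y=2\sum c_{ij}\,\partial_if\,\partial_jf^T .$$
Because $Ye=0$, the last two terms of $\Theta$ cancel to second order, leaving
$$\Theta=\kappa s^2\operatorname{tr}Y^2+O(s^3).$$
So $\nabla^2\Theta$ is nonnegative on $O_t$, and its null vectors there are exactly the tangent vectors.

*Second correction.* Let $\pi$ be the nearest-point projection from a neighborhood of $\rho(M)$ to $M$. Let $\nu(p)$ be the component of $p-\rho(\pi p)$ orthogonal to $O_{\pi p}$, cut off away from $\rho(M)$. Taylor's formula gives $\nu\circ z=O(|w|^3)$. Hence
$$|\nu|^2\circ z=\sum E_{ijkl}\,w_iw_jw_kw_l,\qquad E_{ijkl}\in I^2.$$
If $\alpha=0$, symmetrize the $E_{ijkl}$ in $x,y$. Write $E_{ijkl}=\mu_{ijkl}\circ z$ by proposition 2, and put
$$\Xi=|\nu|^2-(ab)^{-2}\sum\mu_{ijkl}\Sigma_{ij}\Sigma_{kl}.$$
Then $\Xi=0$ on $S$. Each product in the sum has three factors vanishing on $\rho(M)$. So at $\rho(t)$ the gradient of $\Xi$ is zero, and its Hessian is nonnegative with kernel $O_t$.

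*Choice of constants.* Put $\Psi=\Psi_0+C\Theta+C'\Xi$. The penalty principle gives $C_1$ such that $\nabla^2(\Psi_0+C\Theta)$ is positive on every $O_t$ whenever $C\ge C_1$. For each such $C$, a large $C'$ makes $\nabla^2\Psi$ positive definite on $\rho(M)$.

For $q\in S$, the number $B_\Psi(\rho(t),q)$ does not depend on $C'$. By equation 3.1, it increases strictly with $C$ unless $q=\rho(t)$. Taking $C=C_1$ shows that it is positive for $0<|q-\rho(t)|<\delta$, for some $\delta>0$, and this remains true for larger $C$. Choose $C$ so large that it is also positive for $|q-\rho(t)|\ge\delta$, and then choose $C'$.

Now $\Psi$ is convex along $\Gamma=\rho(M)$. Propositions 4 and 5 finish the proof. ◇

### 3.2 Changing a Divergence without Changing Its Conjugate

Write $E\succ0$ if $E$ is smooth, is positive off the diagonal, and near the diagonal has the form
$$E=\sum P_{ij}Q_iQ_j,$$
where the $Q_i$ are finitely many generators of $I^2$ and $P$ is a smooth positive definite matrix.

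Every $R\in I^4$ has such an expression with some smooth symmetric matrix. Therefore $E\succ0$ implies $E-cR\succ0$ for small $c$. Also, if $E\succ0$, then $E$ is a finite sum of squares of elements of $I^2$. Indeed,
$$E=|\chi_1P^{1/2}Q|^2+(\chi_2\sqrt E)^2,$$
where $\chi_1^2+\chi_2^2=1$, the function $\chi_1$ is supported near the diagonal, and $\chi_2$ vanishes on a smaller neighborhood of it.

**Proposition 7.** *Let $\alpha\ne0,\pm1$. Suppose that $(\Phi_0,\rho_0)$ represents a divergence $D_0$, that $D$ is admissible, and that*
$$E\equiv ab\,(D_0-D)\succ0 .$$
*Then $D$ has a representation with the same conjugate divergence as $(\Phi_0,\rho_0)$. If $|\alpha|<1$, it suffices to add $N_1$ dimensions.*

*Proof.* Take a rich map $\rho_1$ and put $\rho=(\rho_0,\rho_1)$. Write $(p,q)$ for the corresponding coordinates and $z=(z_0,z_1)$ for the mixture map.

*A graph meeting $S$ only in $\rho(M)$.* Let $\pi$ project a tubular neighborhood of $\rho_0(M)$ to $M$. Choose a smooth function $\sigma(p)\in[0,1]$ that vanishes exactly on $\rho_0(M)$ and equals one outside a compact subset of that neighborhood. Fix a probability measure $\omega$ of full support on $M$, and set
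$$h(p)=(1-\sigma(p))\,\rho_1(\pi p)+\sigma(p)\int\rho_1\,d\omega,\qquad\eta(p,q)=q-h(p).$$
On the graph $\{\eta=0\}$, away from $\rho(M)$, the coordinates $(m,X)$ of $q$ are moments of a measure of full support. The covariance $\Sigma$ then has rank at least two, since $f(M)$ does not lie in a line. On $S^\circ$ it has rank one. So the graph meets $S$ exactly in $\rho(M)$.

*Lifting to functions that vanish on the graph.* Let $\mathcal K$ be the ideal of smooth functions vanishing on the graph. It is generated by the components $\eta_j$. Since $z(x,y)$ lies within $O(|w|^2)$ of $\rho(M)$, we have $z^*\mathcal K\subset I^2$. We claim that equality holds.

By proposition 2, any element of $I^2$ is $\mu\circ z_1$ with $\mu=0$ on $\rho_1(M)$. The function $\mu(q)-\mu(h(p))$ belongs to $\mathcal K$. Moreover,
$$\mu\circ h\circ z_0=O(\sigma\circ z_0)=O(|w|^4),$$
because the nonnegative function $\sigma$ vanishes to second order on $\rho_0(M)$. Thus $I^2\subset z^*\mathcal K+I^4$.

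By Nakayama's lemma, the $\eta_j\circ z$ generate $I^2$ near the diagonal. They have no common zero elsewhere, so they generate it globally. Proposition 2 now gives $I^4=\sum_j(\eta_j\circ z)I^2\subset z^*\mathcal K$, which proves the claim.

*The new function.* For small $c>0$, the function $E-c|\eta\circ z|^2$ is a sum of squares of elements of $I^2$. Lift these elements to $\mu_j\in\mathcal K$, and put
$$W=c|\eta|^2+\sum\mu_j^2,\qquad\Psi(p,q)=\Phi_0(p)+W(p,q).$$
Then $W\circ z=E$, so $\mathcal D^{(\alpha)}_{\Psi,\rho}=D_0-E/(ab)=D$.

Write $\tau_0=\nabla\Phi_0\circ\rho_0$. Let $K$ be a closed ball containing all the points $\nabla\Phi_0^*(a\tau_0(x)+b\tau_0(y))$, and let $\Gamma$ be the graph of $h$ over $K$. On $\Gamma$, both $W$ and $dW$ vanish, and
$$\nabla^2\Psi\ge\nabla^2\Phi_0(dp,dp)+2c|d\eta|^2>0.$$
Also,
$$B_\Psi\big((p,h(p)),(p',q')\big)=B_{\Phi_0}(p,p')+W(p',q'),$$
which is positive for distinct points. So $\Psi$ is convex along $\Gamma$.

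*Supports.* If $|\alpha|<1$, proposition 5 shows that every point of $S^\circ$ is supported.

If $|\alpha|>1$, proposition 4 gives $\delta>0$ such that $z(x,y)$ is supported whenever $0<|w|<\delta$. Consider a pair with $|w|\ge\delta$. Since $a$ and $b$ have opposite signs, there is a smooth function $u$ for which $au(s)+bu(t)$ has a unique, nondegenerate minimum at $(x,y)$: place the two extrema of $u$ at $x$ and $y$. Adding a small quadratic polynomial in $f$ gives such a function for every nearby pair. By compactness, finitely many functions $u$, together with the quadratic polynomials, span a space that works for all these pairs.

Append those functions to $\rho_1$ and repeat the construction with the same $\pi,\sigma,\omega,K$. Forgetting the new coordinates maps the new set $Z$ bijectively onto the old one and preserves the values of $\Psi$. The old supports therefore remain valid.

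For $|w|\ge\delta$, let $\ell_0(q)$ be the affine function corresponding to the chosen $u$. Its values on $\Gamma$ are averages of values of $u$, so they exceed $au(x)+bu(y)$. Thus $\ell_0$ has a unique, nondegenerate minimum on $Z$ at $z(x,y)$. Subtracting a large multiple of $\ell_0$ from the tangent affine function of $\Psi$ gives a support at that point.

*The conjugate.* In both cases, proposition 4 gives a potential $\Phi$ that equals $\Psi$ on $S$ and near $\Gamma$. It represents $D$. For $p\in K$,
$$\Phi(p,h(p))=\Phi_0(p),\qquad\nabla\Phi(p,h(p))=(\nabla\Phi_0(p),0).$$
Hence $\tau=(\tau_0,0)$, and $\Phi^*(\xi,0)=\Phi_0^*(\xi)$ for $\xi\in\nabla\Phi_0(K)$. By the choice of $K$, the conjugate divergence is unchanged. ◇

### 3.3 Mixtures Outside the Chord ($|\alpha|>1$)

Here $ab<0$, so proposition 7 increases a divergence. We need a small divergence with the correct statistical structure from which to start. The splitting into cubic and Euclidean parts below follows the idea of Lê (2005).

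**Proposition 8.** *Let $|\alpha|>1$, and let $D,\tilde D$ be divergences with dual structures. There is a representation whose divergence $D_0$ and conjugate divergence $\tilde D_0$ satisfy $D-D_0\succ0$ and $\tilde D-\tilde D_0\succ0$.*

*Proof.* Define the cubic form $T$ by $D-D^*=2T(y-x)+O(|w|^4)$. By polarization, $T$ is a finite sum of terms $h\,(du)^3$, with $h,u$ smooth functions on $M$. The identity
$$h\,(du)^3=d(hu)\,du\,du-dh\,d(u^2/2)\,du$$
and a second polarization give $T=\sum(dG_i)^3$ for finitely many smooth functions $G_i$.

For small $\lambda>0$, form a finite list of functions $F_i$ with constants $A_i$:

1. the functions $\lambda G_i$, with constant $\lambda^{-3}$;
2. the functions $\lambda(f_j+f_k)$ for $j\le k$, with constant zero;
3. further functions, with constant zero, such that $\lambda^2|df|^2+\sum(dF_i)^2=g$.

The last functions exist by the theorem of Nash (1956) that every smooth Riemannian metric is induced by a Euclidean embedding. We also take $\lambda$ so small that $\lambda^2|w|^2\le\min(D,\tilde D)$.

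Put $s_i=F_i(y)-F_i(x)$. The second group of functions ensures that the $s_i^2$ generate $I^2$. We have
$$D=\tfrac12\lambda^2|w|^2+\sum\big(\tfrac12s_i^2+A_is_i^3\big)+R. \tag{3.2}$$
Here $R\in I^3$ because the metrics agree, and $R-R^*\in I^4$ because the cubic forms agree. Hence $R\in I^4$, and we may write $R=\sum R_{ij}s_i^2s_j^2$. The same formula holds for $\tilde D$, with $-A_i$ in place of $A_i$ and another remainder in $I^4$.

We now construct a periodic model. On $\mathbf C^2$ put
$$\gamma(t)=(e^{it},e^{2it}),\qquad\varphi_\kappa(p)=\tfrac1{10}|p|^2+\tfrac\kappa\alpha\,\chi(|p|)\operatorname{Im}(p_1^2\bar p_2).$$
The cutoff $\chi$ equals one on a ball containing all points $a\gamma(t)+b\gamma(t')$. For small $|\kappa|$, the function $\varphi_\kappa$ is a potential. It is invariant under the rotations $(p_1,p_2)\mapsto(e^{it}p_1,e^{2it}p_2)$.

The divergence and conjugate divergence of this model at $(t,t+s)$ are therefore periodic functions $e^+_\kappa(s)$ and $e^-_\kappa(s)$, smooth in $(\kappa,s)$. Direct calculation gives
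$$e_0^\pm(s)=\tfrac15(2-\cos s-\cos2s),\qquad e^+_\kappa(s)=e_0^+(s)+\kappa(2\sin s-\sin2s).$$
Together with equation 2.2, this shows that
$$e^\pm_\kappa(s)=\tfrac12s^2\pm\kappa s^3-s^4k^\pm_\kappa(s)$$
with $k^\pm_\kappa(s)$ smooth in both variables.

The function $k_0^\pm$ is positive, equals $17/120$ at zero, and is asymptotic to $1/(2s^2)$. Also $|k^\pm_\kappa-k^\pm_0|\le C|\kappa|/(1+|s|)$, by smoothness for $|s|\le1$ and by periodicity of $e_\kappa^\pm$ for $|s|\ge1$. Thus, for some $c,C>0$,
$$k^\pm_\kappa(s)\ge\frac{c-C|\kappa|(1+|s|)}{1+s^2}. \tag{3.3}$$

Take the direct sum of $(\frac12|\cdot|^2,\lambda f)$ and the pairs $(\epsilon^2\varphi_{\epsilon A_i},\gamma(F_i/\epsilon))$. Its divergence is
$$D_0=\tfrac12\lambda^2|w|^2+\sum\epsilon^2e^+_{\epsilon A_i}(s_i/\epsilon).$$
By equations 3.2 and 3.3,
$$D-D_0=\sum P_is_i^4+\sum R_{ij}s_i^2s_j^2,\qquad P_i\ge\frac{c-C|A_i|(\epsilon+|s_i|)}{\epsilon^2+s_i^2}.$$
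The $R_{ij}$ do not depend on $\epsilon$. So there is $\delta>0$ such that $\operatorname{diag}(P_i)+(R_{ij})$ is positive definite whenever $\epsilon<\delta$ and $|w|<\delta$. For $|w|\ge\delta$, we have $D-D_0\ge\frac12\lambda^2\delta^2-O(\epsilon^2)$.

Hence $D-D_0\succ0$ for small $\epsilon$. The argument for $\tilde D-\tilde D_0$ is identical, with $e^-_\kappa$ in place of $e^+_\kappa$. ◇

### 3.4 The Representation Theorem

**Theorem 1.** *Let $D$ be a divergence on a closed manifold.*

*i. For $\alpha\ne\pm1$, $D$ has an $\alpha$-representation if and only if $\mathfrak a(D)<|\alpha|$ or $\mathfrak a(D)=0$. In particular, it has one for every $|\alpha|>1$, and for every $|\alpha|<1$ sufficiently close to one.*

*ii. For $\alpha=\pm1$, $D$ has an $\alpha$-representation if and only if it has finite rank, that is, $D(x,y)=\sum_{i=1}^k\sigma_i(x)\rho_i(y)$ for finitely many smooth functions.*

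*Proof.* Sufficiency in part i follows from proposition 6 when $|\alpha|<1$. When $|\alpha|>1$, apply proposition 8 with $\tilde D=D^*$, and then proposition 7.

Necessity is immediate for $\alpha=0$ and for $|\alpha|>1$. Let $0<|\alpha|<1$ and $x\ne y$. The function
$$G(t)=(1-t)\Phi(\rho(x))+t\Phi(\rho(y))-\Phi((1-t)\rho(x)+t\rho(y))$$
is strictly concave and vanishes at $0$ and $1$. So $G(t)/t$ decreases strictly and $G(t)/(1-t)$ increases strictly. It follows that $G(b)/G(a)=D(x,y)/D(y,x)$ lies strictly between $a/b$ and $b/a$. Equivalently, $|D-D^*|<|\alpha|(D+D^*)$ at $(x,y)$.

In part ii, we may assume $\alpha=-1$ by exchanging the arguments. A pulled-back Bregman divergence clearly has finite rank.

Conversely, let $D(x,y)=\sigma(x)\cdot\rho(y)$. The map $\rho$ is injective because $D$ vanishes only on the diagonal. It is an immersion because $g=-d\sigma\cdot d\rho$. As in the local construction of Marugame (2021), define near $\rho(M)$
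$$\Psi(p)=-\sigma(\pi p)\cdot p+C|p-\rho(\pi p)|^2,$$
where $\pi$ is the nearest-point projection.

Since $D$ and $dD$ vanish on the diagonal, $\Psi(\rho(x))=0$ and $\nabla\Psi(\rho(x))=-\sigma(x)$. Thus $B_\Psi(\rho(x),\rho(y))=D(x,y)$. The Hessian equals $g$ on tangent vectors, so it is positive definite on $\rho(M)$ for large $C$. Apply proposition 3. ◇

**Example 3.4.1.** On the circle, $D(x,y)=1-\exp(\cos(x-y)-1)$ is symmetric and has infinitely many nonzero Fourier coefficients. It has an $\alpha$-representation for every real $\alpha$ except $\pm1$.

**Remark 3.4.2.** Part i also holds for the restriction of a divergence to a compact subset $K$ of any manifold, with the asymmetry computed on $K\times K$. Take a small compact neighborhood of $K$ with smooth boundary, and double it. On the double, use
$$\chi(x)\chi(y)D+(1-\chi(x)\chi(y))|w|^2,$$
where $0\le\chi\le1$ equals one on $K$ and is supported in the interior of the original neighborhood. This divergence is admissible if the neighborhood is small enough. When $\alpha=0$, first symmetrize $D$.

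## 4 Biduality of Divergence Functions

Equation 2.2 says that representational and referential duality agree to third order. For $\alpha=\pm1$ they agree exactly. We now determine for which other $\alpha$ equation 2.2 is the only relation between a divergence and its conjugate.

### 4.1 A Self-Conjugate Model

**Proposition 9.** *Let $1/\sqrt3<|\alpha|<1$. There is a smooth function*
$$e(s)=\tfrac12s^2+s^4k(s),\qquad\inf_{\mathbf R}k>0,$$
*such that, on every compact interval, $e(t'-t)$ has a two-dimensional representation whose conjugate divergence is also $e(t'-t)$.*

*Proof.* The hypothesis means that $0<ab<1/6$. For $0<c<1$, define $\psi$ on $(c,\infty)$ by
$$\psi(1)=0,\qquad\psi'(r)=c+\frac{(1-c)^2}{r-c}.$$
Then $\psi'$ is a decreasing involution of $(c,\infty)$ that fixes $1$.

Put $\gamma(t)=(\cosh t,\sinh t)$, and define $\varphi(r\gamma(t))=-\psi(r)$ on the convex region $r>c$. The function $r=(p_0^2-p_1^2)^{1/2}$ is concave, and its Hessian is degenerate only in the radial direction. Therefore
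$$\nabla^2\varphi=-\psi''\,dr^2-\psi'\,\nabla^2r>0 .$$

With $J=\operatorname{diag}(-1,1)$, we have $\nabla\varphi(r\gamma)=\psi'(r)J\gamma$. Since $\psi'$ is an involution,
$$\varphi^*(rJ\gamma)=-r\psi'(r)+\psi(\psi'(r))=-\psi(r)+\text{const},$$
as differentiation confirms. Also $\nabla\varphi\circ\gamma=J\gamma$. So the divergence and the conjugate divergence of $(\varphi,\gamma)$ both equal
$$e(s)=\frac{\psi(r)}{ab},\qquad r=\sqrt{1+2ab(\cosh s-1)}.$$
For a compact interval of parameters, both divergences depend only on $\varphi$ near a compact subset of its domain. Proposition 3 then replaces $\varphi$ by a potential.

It remains to choose $c$. The function $e$ is even and equals $\frac12s^2+O(s^4)$. For $r\ge1$,
$$\psi'(r)-\frac1r=\frac{c(r-1)^2}{r(r-c)}\ge0 .$$
Consequently,
$$e(s)\ge\frac{\log r}{ab}=\frac{s^2}2+\frac{1-6ab}{24}s^4+O(s^6).$$
So $k>0$ on an interval $|s|\le s_0$ that does not depend on $c$.

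For $s\ne0$ we have
$$r^2\ge1+ab\,s^2+\tfrac1{12}ab\,s^4>(1+\tfrac12ab\,s^2)^2.$$
The ratio $2(r-1)/(ab\,s^2)$ therefore exceeds one, and it tends to infinity with $|s|$. Its infimum on $|s|\ge s_0$ is greater than one. Since $\psi(r)\ge c(r-1)$, choosing $c$ close to one makes $k$ positive there as well. Finally, $k(s)\to\infty$ as $|s|\to\infty$. ◇

### 4.2 The Threshold for Biduality

**Theorem 2.** *Let $M$ be a closed manifold of positive dimension, and let $\alpha\ne\pm1$.*

*i. Suppose $|\alpha|>1/\sqrt3$. Two divergences $D,\tilde D$ on $M$ can be written as*
$$D=\mathcal D^{(\alpha)}_{\Phi,\rho},\qquad\tilde D=\mathcal D^{(\alpha)}_{\Phi^*,\tau},\qquad\tau=\nabla\Phi\circ\rho,$$
*if and only if both are admissible and they induce dual statistical structures.*

*ii. Suppose $|\alpha|\le1/\sqrt3$. There is a symmetric divergence $D$ on $M$ for which the pair $(D,D)$ cannot be written in this way.*

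*Proof.* Necessity in part i follows from theorem 1 and equation 2.2. For sufficiency, it is enough to find a representation whose divergence and conjugate divergence satisfy
$$ab(D_0-D)\succ0,\qquad ab(\tilde D_0-\tilde D)\succ0. \tag{4.1}$$
Indeed, proposition 7 changes $(D_0,\tilde D_0)$ into $(D,\tilde D_0)$. Applying it to the conjugate representation then changes this pair into $(D,\tilde D)$.

For $|\alpha|>1$, proposition 8 gives equation 4.1.

For $1/\sqrt3<|\alpha|<1$, let $F_i$ run through the functions $\lambda(f_j+f_k)$ with $j\le k$, and put $s_i=F_i(y)-F_i(x)$. For small $\lambda$, the function $D_1=D-\frac12\sum s_i^2$ is an admissible divergence. Represent it by proposition 6, and call its conjugate divergence $\tilde D_1$.

For each $i$, add the model of proposition 9, with its potential multiplied by $\epsilon^2$ and its parameter equal to $F_i/\epsilon$. This gives
$$D_0-D=\epsilon^{-2}\sum k(s_i/\epsilon)s_i^4,\qquad\tilde D_0-\tilde D=\epsilon^{-2}\sum k(s_i/\epsilon)s_i^4+R,$$
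where $R=\tilde D_1+\frac12\sum s_i^2-\tilde D$. By equation 2.2, $R\in I^4$, and $R$ does not depend on $\epsilon$. The $s_i^2$ generate $I^2$ and $\inf k>0$, so equation 4.1 holds for small $\epsilon$.

For part ii, consider any representation, and restrict $\rho$ and $\tau$ to a curve of unit speed for $g$. Then $\rho'\cdot\tau'=1$. Differentiating this identity twice yields
$$B_\Phi(\rho(0),\rho(t))+B_{\Phi^*}(\tau(0),\tau(t))=(\rho(t)-\rho(0))\cdot(\tau(t)-\tau(0))=t^2-\frac{\rho''\cdot\tau''}{12}t^4+O(t^5),$$
with derivatives taken at zero. For any base point $o$,
$$ab\,\mathcal D^{(\alpha)}_\Phi(p,q)=aB_\Phi(o,p)+bB_\Phi(o,q)-B_\Phi(o,ap+bq). \tag{4.2}$$

Apply this identity and its conjugate at the parameters $-bs$ and $as$, with base points $\rho(0)$ and $\tau(0)$. The mixture is $\rho(0)+\frac{ab}2s^2\rho''+O(s^3)$, and similarly for $\tau$. With $H=\nabla^2\Phi(\rho(0))$, we find
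$$D+\tilde D=s^2-\left[\frac{1-3ab}{12}\,\rho''\cdot\tau''+\frac{ab}8\big(\rho''\cdot H\rho''+\tau''\cdot H^{-1}\tau''\big)\right]s^4+O(s^5).$$
By the Cauchy–Schwarz inequality, the bracket is at least $\frac{6ab-1}{12}|\rho''\cdot\tau''|$. This is nonnegative when $|\alpha|\le1/\sqrt3$.

Now let $d$ be a Riemannian distance on $M$, and take a symmetric divergence equal to $\frac12d^2+d^4$ near the diagonal. Along a geodesic, $\tilde D=D$ would give $D+\tilde D=s^2+2s^4$. This contradicts the sign just found. ◇

**Corollary 1.** *If $|\alpha|>\max(1/\sqrt3,\mathfrak a(D))$ and $\alpha\ne\pm1$, then the divergence $D$ has a representation in which the two dualities coincide exactly:*
$$D(x,y)=\mathcal D^{(\alpha)}_\Phi(\rho(x),\rho(y))=\mathcal D^{(\alpha)}_{\Phi^*}(\tau(y),\tau(x)).$$

*Proof.* Take $\tilde D=D^*$ in theorem 2. ◇

**Remark 4.2.1.** For $1/\sqrt3<|\alpha|<1$, the construction in theorem 2 uses $3N_1+O(n^2)$ dimensions, regardless of the two divergences.

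## 5 Dimension of the Representation

For $|\alpha|<1$, the order of the dimension needed for a whole divergence is already forced by its statistical structure. For $|\alpha|>1$, there is an additional packing obstruction.

**Theorem 3.** *Let $M$ be a closed manifold of dimension $n\geq1$.*

*i. There is one embedding $\rho:M\to\mathbf R^{N_1}$, with $N_1=n^3/6+O(n^2)$, through which every admissible divergence can be represented, for every $|\alpha|<1$. For each fixed $0<|\alpha|<1$, an embedding that serves all admissible divergences needs dimension at least $\binom{n+2}3$. Even if $\rho$ may depend on $D$, some admissible $D$ needs dimension at least $\frac12\binom{n+2}3$.*

*ii. For $\alpha=0$, one embedding of dimension $(2n+1)(n+2)$ serves all symmetric divergences. Some symmetric divergence needs dimension at least $n(n+1)/4$.*

*iii. For each $|\alpha|>1$, the dimensions needed for symmetric divergences on $M$ are unbounded.*

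*Proof.* The upper bounds follow from propositions 1 and 6.

For the lower bounds in part i, equation 2.1 shows that the cubic form $T$ of a represented divergence, defined as in proposition 8, is
$$T(v)=\frac\alpha{12}\big(\partial_v^2\tau\cdot\partial_v\rho-\partial_v^2\rho\cdot\partial_v\tau\big).$$
Every cubic form comes from an admissible divergence. To see this, take an antisymmetric $A\in I^3$ with leading term $T$. Then use $D=|w|^2+\chi A$, with a symmetric cutoff $\chi$ supported sufficiently close to the diagonal.

The $k$-jet of $T$ at a point is a polynomial function of the $(k+2)$-jets of $\rho$ and $\tau$. If dimension $N$ suffices for all admissible divergences, this polynomial map is onto. Hence
$$2N\binom{n+k+2}n\ge\binom{n+2}3\binom{n+k}n .$$
Letting $k\to\infty$ gives $2N\ge\binom{n+2}3$. If $\rho$ is fixed, only the jets of $\tau$ vary, and the factor $2$ disappears.

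For part ii, apply the same count to $g=d\rho\cdot d\tau$. Every metric comes from a symmetric divergence, and the jets of metrics form an open set. This gives $2N\ge n(n+1)/2$.

For part iii, we may assume $\alpha>1$, so that $a<0$ and $b=1+|a|$. We claim that if $p_1,\dots,p_k\in\mathbf R^N$ satisfy $1\le\mathcal D^{(\alpha)}_\Phi(p_i,p_j)\le2$ for $i\ne j$, then
$$k\le(1+16b/|a|)^N. \tag{5.1}$$

Subtract the tangent affine function at $p_1$, so that $\Phi\ge0$ and $\Phi(p_1)=0$. We have
$$\Phi(ap_i+bp_j)=a\Phi(p_i)+b\Phi(p_j)+|a|b\,\mathcal D^{(\alpha)}_\Phi(p_i,p_j).$$
Taking $j=1$ gives $\Phi(p_i)\le2b$. It follows that $\Phi(ap_i+bp_j)\le4b^2$ for all $i,j$. If $P$ is the convex hull of the points, then $0\le\Phi\le4b^2$ on
$$aP+bP=P+|a|(P-P).$$

On the span of $P-P$, use the norm with unit ball $P-P$. Convexity gives
$$\Phi(p_j+h)-\Phi(p_j)\le4b^2\|h\|/|a|\qquad\text{for }\|h\|\le|a|.$$
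Let $i\ne j$ and $d=\|p_i-p_j\|$, so that $d\le1$. If $d\le|a|$, then
$$|a|b\le\big[\Phi(ap_i+bp_j)-\Phi(p_j)\big]+|a|\big[\Phi(p_i)-\Phi(p_j)\big]\le8b^2d .$$
In every case, therefore, $d\ge|a|/(8b)$. All the points lie in a unit ball, so comparison of volumes proves equation 5.1.

Finally, consider $D=2|w|^2/(\epsilon^2+|w|^2)$. For any given $k$ distinct points of $M$, its off-diagonal values lie in $[1,2]$ when $\epsilon$ is small. By equation 5.1, the dimension needed tends to infinity as $\epsilon\to0$. ◇

**Corollary 2.** *Every closed $n$-manifold carries a smooth family $x\mapsto p_x$ of positive probability vectors on $N_1+1$ outcomes with the following property. For every divergence $D$ and every $\alpha$ with $\mathfrak a(D)<|\alpha|<1$, there is a smooth, strictly concave function $H$ on the simplex such that*
$$ab\,D(x,y)=H(ap_x+bp_y)-aH(p_x)-bH(p_y).$$

*Proof.* Map the embedding of theorem 3 into the open simplex by an invertible affine transformation, and take $H=-\Phi$ in the new coordinates. ◇

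**Remark 5.1.** Compactness cannot be omitted from theorem 1. Applying equation 5.1 to the integers shows that $2(x-y)^2/(1+(x-y)^2)$ on $\mathbf R$ has no finite-dimensional representation with $|\alpha|>1$.

## 6 General Discussion

With a general potential and a general embedding, Zhang's formula is a normal form for smooth, nondegenerate divergences on closed manifolds. It reproduces all values of the divergence, and for $|\alpha|<1$ it does so in a dimension that depends only on $n$. The Bregman endpoints are exceptional, since they produce only kernels of finite rank. Nevertheless, equation 4.2 shows that every divergence is a constant multiple of an optimal two-point Bregman clustering cost:
$$ab\,D(x,y)=\min_o\big[aB_\Phi(o,\rho(x))+bB_\Phi(o,\rho(y))\big],\qquad\mathfrak a(D)<|\alpha|<1 .$$

The two dualities place different restrictions on $\alpha$. Referential duality gives a global restriction: the two mixtures of a pair of points lie on one chord, which bounds the asymmetry. Representational duality gives a local restriction of fourth order, which is present exactly when $|\alpha|\le1/\sqrt3$, apart from the rigid endpoints $\alpha=\pm1$. Neither restriction can be seen in the metric and the dual connections.

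The potentials constructed here are not canonical, and we do not claim that they are separable or invariant under sufficient statistics. We have not described all conjugate pairs for $|\alpha|\le1/\sqrt3$. When the embedding may depend on the divergence, theorem 3 gives the optimal order of the dimension but leaves its leading constant undetermined.
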